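\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\vspace{0.06in}\noindent\textbf{#1}}

\title{An Optimal Approximation Scheme for Sparse PCA\\ with Bounded Row Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse PCA under the normalization of Fountoulakis, Kundu, Kontopoulou and Drineas: every row of the $n\times n$ input matrix has Euclidean norm at most one. Their randomized rounding theorem gives additive error $\epsilon$ with $O(k/\epsilon^2)$ non-zeros, provided that an NP-hard relaxation has been solved to optimality. We give a deterministic algorithm that achieves additive error $\epsilon$ with only $k$ non-zeros, in time $(1/\epsilon)^{O(k)}\poly(n)$. It applies to all symmetric matrices with such rows, although their spectral norm can be $\sqrt n$ and their optimal value $\sqrt k$. Under the Gap Exponential Time Hypothesis the result is optimal in two ways. The exponent $k\log(1/\epsilon)$ cannot be improved beyond a constant factor. Moreover, if the rows are bounded in $\ell_p$ for any $p>2$, then no algorithm for symmetric matrices runs in time $2^{O(k)}\poly(n)$.
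\end{abstract}

\paragraph{Keywords.} Sparse PCA, randomized rounding, parameterized approximation.

\section{Introduction}

A principal component that involves only a few features can be read and interpreted directly. Sparse PCA asks for the best such component. For a symmetric matrix $A\in\R^{n\times n}$ and an integer $1\le k\le n$, the problem is
\begin{equation}\label{eqn:spca}
\Z_k(A)=\max\left\{x^TAx:\ \|x\|_2=1,\ \|x\|_0\le k\right\},
\end{equation}
where $\|x\|_0$ counts the non-zero entries of $x$. In data analysis $A$ is a covariance matrix, hence positive semidefinite (PSD). Indefinite matrices arise as well: the restricted isometry constant of a matrix $\Phi$ is the larger of the two values $\Z_k(\pm(\Phi^T\Phi-I))$.

Fountoulakis, Kundu, Kontopoulou and Drineas~\cite{FKKD} looked for a guarantee that needs neither a statistical model nor a decaying spectrum. They only fixed the scale of the covariance matrix, by requiring that
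\begin{equation}\label{eqn:rows}
\sum_{j=1}^n A_{ij}^2\le 1\qquad\text{for all } i.
\end{equation}
They proved that randomly rounding a global maximizer of an $\ell_1$ relaxation gives, with constant probability, a vector of value at least $\Z_k(A)-\epsilon$ and norm at most $1+0.15\epsilon$. Its expected number of non-zeros is at most $200k/\epsilon^2$. The relaxation is not convex, and it has since been shown to be NP-hard~\cite{LX}. Their theorem therefore leaves two questions open. What does it cost to \emph{compute} a solution with additive error $\epsilon$? And must one give up sparsity to get it? We answer both.

\head{Related work.} Sparse PCA is NP-hard to approximate within some constant factor, and it admits a polynomial time $n^{-1/3}$-approximation~\cite{CPR}. The gap of the $\ell_1$ relaxation was bounded by a constant in~\cite{DMMW}. The relative error bounds of~\cite{PDK} depend on the decay of the spectrum. The additive schemes of~\cite{APKD,CDWZ} have errors that grow with $k$ or with the trace of $A$. Under eqn.~(\ref{eqn:rows}), Chowdhury, Drineas, Woodruff and Zhou~\cite{CDWZ} round a semidefinite relaxation to a vector of value $\Z_k(A)/\alpha-\epsilon$ with $O(\beta^2k^2/\epsilon^2)$ non-zeros. Here $\alpha$ and $\beta$ depend on the semidefinite solution.

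The closest algorithmic work is that of Iakovidis and Pensia~\cite{IP}, who search the graph formed by the entries of size roughly $1/k$ or more. Enumerating its connected subgraphs gives an algorithm with running time $k^{O(k)}n^2$, which may return $O(k^2)$ non-zeros. Searching its balls gives a constant factor approximation with $k^{O(\log k)}$ non-zeros. Our Lemma~\ref{lem:first} is an additive version of their localization, and it is our starting point. Related bounds of the form $\Delta^{O(k)}\poly(n)$ are known for cardinality constrained problems on graphs of maximum degree $\Delta$~\cite{BEPT}. In our setting the relevant degree is polynomial in $k$, so this approach spends $\Theta(\log k)$ bits of search on each coordinate of the solution. We spend $O(\log(1/\epsilon))$.

We also use several classical ideas. Guessing a sample of the solution in order to linearize a quadratic form is the exhaustive sampling of~\cite{AKK}; see also~\cite{FLP}. Lemma~\ref{lem:cut} is a region growing argument in the style of~\cite{LR}. Confining a solution to a set determined by a short fingerprint is the container method~\cite{KW}. The square root reduction in Lemma~\ref{lem:round} is modeled on Clarkson's sampling algorithm for linear programming~\cite{Cla}.

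\head{Our algorithm.} The main difficulty is that eqn.~(\ref{eqn:rows}) allows the small entries of $A$ to have a large combined effect. For example, $\one\one^T/\sqrt n$ satisfies it, and gives the value $k/\sqrt n$ to \emph{every} support of size $k$. When such a term is present, an optimal support may consist of many scattered clusters, and each cluster may have a huge number of nearly equal competitors. We cannot afford to identify these clusters. We show instead that some other, nearly optimal, support is cheap to find.

We use randomized rounding to compress the unknown solution $x$ into a \emph{hint} $u$ with far fewer than $k$ non-zeros. There are few enough hints to try them all, and each hint ranks the candidate clusters. We compute one small set $W$ that meets many highly ranked clusters for every hint at once. An exchange argument then gives a nearly optimal solution in which each cluster either meets $W$, or meets a highly ranked cluster for a constant fraction of the roundings of that same solution. This confines the solution to a much smaller set of coordinates. On the smaller set we can afford more accurate hints, so we repeat. The losses and the logarithms of the costs are both dominated by geometric series. Section~\ref{sxn:final} lists the steps.

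\head{Our results: theory.} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric matrix satisfying eqn.~(\ref{eqn:rows}) and let $0<\epsilon\le1/2$. A deterministic algorithm returns a unit vector $\hat x$ such that
\begin{equation}\label{eqn:main}
\hat x^TA\hat x\ge \Z_k(A)-\epsilon,
\end{equation}
with either one of the following guarantees, as desired:
\begin{enumerate}
\item $\|\hat x\|_0\le k$, and the running time is $(1/\epsilon)^{O(k)}\poly(n)$.
\item $\|\hat x\|_0\le 2^{\poly(1/\epsilon)}k$, and the running time is $c(\epsilon)\,2^{\epsilon k}\poly(n)$.
\end{enumerate}
\end{theorem}

The first guarantee has the error of~\cite{FKKD}, with no loss in sparsity or norm and no need for an oracle. For fixed $\epsilon$ it takes polynomial time whenever $k=O(\log n)$. Since $\Z_k(A)$ can equal $\sqrt k$, eqn.~(\ref{eqn:main}) may require a relative accuracy of $\epsilon/\sqrt k$. Even so, the base of the exponential does not depend on $k$.

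Theorem~\ref{thm:main} also gives a relative error bound for arbitrary covariance matrices.

\begin{corollary}\label{cor:rel}
For every PSD matrix $A$ and $0<\epsilon\le 1/2$, a unit vector with $O(k^2/\epsilon^2)$ non-zeros and value at least $(1-\epsilon)\Z_k(A)$ can be found in time $(1/\epsilon)^{O(k)}\poly(n)$.
\end{corollary}

\head{Our results: lower bounds.} We assume the Gap Exponential Time Hypothesis (Gap-ETH)~\cite{Din,MR} for randomized algorithms. It is stated in Section~\ref{sxn:lower}.

\begin{theorem}\label{thm:lower}
Under Gap-ETH the following hold for algorithms that return a $k$-sparse unit vector.
\begin{enumerate}
\item There is a constant $c>0$ such that, for every sufficiently small fixed $\epsilon$, no algorithm with running time $(1/\epsilon)^{ck}\poly(n)$ achieves eqn.~(\ref{eqn:main}) on all PSD matrices satisfying eqn.~(\ref{eqn:rows}).
\item For every $p>2$, no algorithm with running time $2^{O(k)}\poly(n)$ achieves additive error $1$ on all symmetric matrices whose rows have $\ell_p$ norm at most one.
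\end{enumerate}
\end{theorem}

Thus additive error $\epsilon$ under eqn.~(\ref{eqn:rows}) costs $(1/\epsilon)^{\Theta(k)}$. For symmetric matrices with rows in the unit ball of $\ell_p$, single exponential time is possible exactly when $p\le2$. The normalization that~\cite{FKKD} adopted for convenience turns out to be the threshold. Our results concern complexity only: the constants are very large, and we report no experiments.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminaries}

For a set $S$ of coordinates, let $A_S$ be the principal submatrix on $S$ and let $\lambda(S)$ be its largest eigenvalue. Then $\Z_k(A)=\max_{|S|\le k}\lambda(S)$. Principal submatrices inherit eqn.~(\ref{eqn:rows}), and $\|A_S\|_2\le\|A_S\|_F\le\sqrt{|S|}$. We write $v_S$ for the vector that agrees with $v$ on $S$ and vanishes elsewhere. We count arithmetic operations and treat eigenvector computations as exact; the proof leaves a slack of $\epsilon/4$ for their error.

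Given a threshold $0<\gamma\le1$, let $\Gamma$ be the graph in which $i\ne j$ are adjacent when $|A_{ij}|>\gamma$. Its degrees are at most $\gamma^{-2}$. Write $A=G+C$, where $G$ contains the diagonal and the entries on the edges of $\Gamma$. The columns of $C$ have Euclidean norm at most one, and
\begin{equation}\label{eqn:small}
|y^TCz|\le\gamma\|y\|_1\|z\|_1\qquad\text{for all } y,z.
\end{equation}

\begin{lemma}\label{lem:count}
Let a graph have degrees at most $D\ge1$ and let $U$ be a set of its vertices. There are at most $(e(D+|U|/k))^k$ sets $S$ with $|S|\le k$ all of whose connected components meet $U$. They can be listed in this time, up to a polynomial factor.
\end{lemma}

\begin{proof}
Start with a queue containing $U$. Remove its vertices one at a time and decide whether each belongs to $S$. When a vertex is accepted, append those of its neighbors that have never been queued. At most $N=|U|+kD$ vertices are queued, and $S$ is determined by the positions of at most $k$ acceptances. There are at most $(eN/k)^k$ choices.
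\end{proof}

The next lemma splits a support into small clusters and a remainder that lies close to a few centers. It is essential that the radius grows like $\sqrt P$ rather than $P$.

\begin{lemma}\label{lem:cut}
Let $v$ be supported on $S$, with $|S|\le k$ and $\|v\|_2^2\le k$. Let $P\ge2$, $0<\eta\le1$, and $\rho=2\lceil 32\eta^{-1}\sqrt P\ln P\rceil$. There is a partition $S=J_0\cup J_1\cup\dots\cup J_m$ such that:
\begin{enumerate}
\item For $a\ge1$, the graph $\Gamma[J_a]$ is connected with diameter at most $2\rho$, and $1\le|J_a|\le P$ and $\|v_{J_a}\|_1\le P/2$.
\item Every vertex of $J_0$ is within distance $2\rho$, in $\Gamma[J_0]$, of a set $E_0\subseteq J_0$ with $|E_0|\le2k/P$. If $P=2k$, then $J_0$ is empty.
\item $\sum_{a\ne a'}|v_{J_a}^TGv_{J_{a'}}|\le\eta k/8$, where $a,a'$ range over $0,\dots,m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $i\in S$ the weight $1+v_i^2\ge\max\{1,2|v_i|\}$. The total weight is at most $2k$. Let $\delta=\eta/(16\sqrt P)$ and start with $R=S$.

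Suppose that some ball of radius $\rho$ in $\Gamma[R]$ has weight at most $P$. Let $L_r$ be the set of vertices at distance $r$ from its center, and let $w_r$ be the weight of $L_0\cup\dots\cup L_r$. Since $w_0\ge1$ and $(1+\delta)^{\rho/2}>P$, there is an odd $r<\rho$ with $w_{r+1}\le(1+\delta)w_{r-1}$. Make $L_0\cup\dots\cup L_r$ a new part and delete it from $R$. This part satisfies the first claim. All edges from it to the rest of $R$ join $L_r$ to $L_{r+1}$. The corresponding block of $A$ has at most $P$ rows, so its Frobenius norm is at most $\sqrt P$. Hence
$$
\sum_{i\in L_r,\,j\in L_{r+1}}|A_{ij}v_iv_j|\le\sqrt P\,\|v_{L_r}\|_2\|v_{L_{r+1}}\|_2\le\frac{\sqrt P}{2}(w_{r+1}-w_{r-1})\le\frac{\eta}{32}w_r .
$$
Repeat for as long as possible and let $J_0$ be what remains. Summing over the parts, and counting each pair in both orders, proves the third claim.

Every ball of radius $\rho$ in $\Gamma[J_0]$ has weight more than $P$. In particular $J_0=\emptyset$ if $P=2k$. The centers of a maximal family of disjoint such balls form the set $E_0$.
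\end{proof}

\subsection{A bound that does not depend on $n$}

\begin{lemma}\label{lem:first}
Let $0<\eta\le1$ and $\gamma=\eta/(8k)$. There is a set $S$ with $|S|\le k$ and $\lambda(S)>\Z_k(A)-\eta$ such that $\Gamma[S]$ is connected and has diameter $O(\eta^{-1}\sqrt k\log(2k))$.
\end{lemma}

\begin{proof}
Scale an optimal vector $v$ so that $\|v\|_2^2=k$; then $\|v\|_1\le k$. Let $q(x)=x^TAx-(\Z_k(A)-\eta)\|x\|_2^2$, so that $q(v)=\eta k$. Apply Lemma~\ref{lem:cut} with $P=2k$. By its third claim and eqn.~(\ref{eqn:small}),
$$\sum_{a\ge1} q(v_{J_a})\ge q(v)-\eta k/8-\gamma k^2>0.$$
Any part with $q(v_{J_a})>0$ has the required properties.
\end{proof}

\subsection{Confining the support by randomized rounding}

The following lemma is the core of the proof.

\begin{lemma}\label{lem:anchor}
There is an absolute constant $P_0$ with the following property. Let $P$ be an integer with $P_0\le P\le k$, suppose that $n\le k\exp(P^{9/10})$, and let $\gamma=P^{-4}$. In time $\exp(kP^{-1/20}+O(P\log k))$ we can list at most $k\exp(kP^{-1/20})$ sets $U$, each of size at most $kP^{21}$. For one of these sets $U$ there is a set $S$ such that:
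\begin{enumerate}
\item $|S|\le k$ and $\lambda(S)\ge\Z_k(A)-P^{-1/10}$.
\item Every vertex of $S$ is within distance $P^{7/10}$ of $S\cap U$ in $\Gamma[S]$.
\end{enumerate}
\end{lemma}

We prove it in the rest of this subsection, always taking $P_0$ to be sufficiently large. Set $\eta=P^{-1/10}$ and let $\rho$ be as in Lemma~\ref{lem:cut}. Then $2\rho\le P^{7/10}$, and $\Gamma$ has degrees at most $P^8$.

Since $-1\le\Z_k(A)\le\sqrt k$, one of at most $k$ multiples $\mu$ of $\eta/4$ satisfies
$$\Z_k(A)-\eta\le\mu\le\Z_k(A)-3\eta/4.$$
The algorithm tries them all, and we analyze this one. Let $q(x)=x^T(A-\mu I)x$. If $x$ is supported on $S$ and $q(x)>0$, then $\lambda(S)>\Z_k(A)-\eta$. We therefore do not need to preserve the norm of the solution.

Scale an optimal vector to squared norm $k$, and round its entries toward zero to multiples of $k^{-2}$. Call the result $v$. The rounding moves the vector by at most $k^{-3/2}$, so it changes $q$ by at most $(2\sqrt k+1)\cdot2\sqrt k\cdot k^{-3/2}\le\eta k/8$. Thus $q(v)\ge5\eta k/8$.

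\head{Pieces and configurations.} A \emph{type} is a pair $(t,b)\in\{1,\dots,P\}^2$. A \emph{piece} of this type is a pair $(J,y)$ such that
\begin{itemize}
\item $|J|=t$, and $\Gamma[J]$ is connected with diameter at most $2\rho$;
\item $y$ vanishes outside $J$, its entries are multiples of $k^{-2}$, and $\|y\|_1\le b$.
\end{itemize}
When we say that pieces meet a set or are disjoint, we refer to the sets $J$. By Lemma~\ref{lem:count}, applied with $P$ in place of $k$, all pieces can be listed in time $\exp(O(P\log k))$.

Apply Lemma~\ref{lem:cut} to $v$. Fix $J_0$, $E_0$ and $y_0=v_{J_0}$. For $a\ge1$ fix the type $\theta_a=(|J_a|,\lfloor\|v_{J_a}\|_1\rfloor+1)$, but let the part itself vary. A \emph{configuration} is a choice of a piece $(J_a,y_a)$ of type $\theta_a$ for each $a=1,\dots,m$, such that $J_0,\dots,J_m$ are disjoint and
\begin{equation}\label{eqn:config}
\sum_{a\ne a'}|y_a^TGy_{a'}|\le\eta k/8 .
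\end{equation}
Its sets contain at most $k$ vertices in total. Its vector $x=\sum_{a=0}^m y_a$ satisfies $\|x\|_1\le\|v\|_1+m\le2k$. Its \emph{value} is
$$Q=x^TCx+\sum_{a=0}^m y_a^T(G-\mu I)y_a .$$
By eqn.~(\ref{eqn:config}), $|Q-q(x)|\le\eta k/8$. The parts of $v$ form a configuration of value at least $\eta k/2$.

A configuration is \emph{anchored} at $U$ if each of $J_1,\dots,J_m$ meets $U$. The next lemma roughly replaces $|U|/k$ by its square root.

\begin{lemma}\label{lem:round}
Given $U$ with $|U|>kP^{20}$, we can list $\exp(O(kP^{-1/10}\log P))$ sets $U'$, each of size at most $P^8\sqrt{k|U|}$, in time $\exp(O(kP^{-1/10}\log P+P\log k))$. If a configuration of value $Q_0$ is anchored at $U$, then a configuration of value at least $Q_0-k/P$ is anchored at one of the sets $U'$.
\end{lemma}

\begin{proof}
Let $N=|U|$, $K_0=kP^9$ and $K=\lceil\sqrt{NK_0}\rceil\ge2K_0$.

\head{Step 1: hints and rankings.} A \emph{hint} is a vector $u\in\R^n$ whose entries are multiples of $P$ and which has $\|u\|_1\le128k$. With $h=\lfloor128k/P\rfloor$, the number of hints is at most
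$$\binom{2n+h}{h}\le\exp(O(kP^{-1/10})).$$
The same bound holds for the number of sets of at most $2k/P$ coordinates. For any vector $u$, define the score of a piece by
$$\sigma_u(y)=y^T(G-\mu I)y+2y^TCu .$$
For each hint $u$ and each type, build a list as follows. Scan the pieces of that type that meet $U$, in order of decreasing $\sigma_u$. Keep a piece if it is disjoint from those already kept. Stop if $K$ pieces have been kept, in which case the list is \emph{full}. Let $T(u)$ be the union of the sets $J$ in all the lists for $u$. Then $|T(u)|\le KP^3$.

\head{Step 2: one set for all rankings.} We construct $W\subseteq U$ with $|W|\le8K$ that meets at least $K_0$ pieces of every full list.

Start with $W=\emptyset$. Charge $2^{-j}$ to each full list in which $W$ meets exactly $j<K_0$ pieces, and nothing to the other lists. Initially the total charge is at most the number of lists, which is at most $e^{K_0}$. A charged list has at least $K/2$ disjoint pieces that meet $U$ and miss $W$. Adding a uniformly random point of $U$ to $W$ therefore reduces its charge by at least half with probability at least $K/(2N)$. So some point multiplies the total charge by at most $1-K/(4N)$, and we add the best point. After $\lceil8NK_0/K\rceil\le8K$ additions the total charge is at most $e^{-K_0}<2^{-K_0}$, and hence is zero.

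Let $r=\lceil32\ln P\rceil$. The algorithm outputs all sets
$$U'=W\cup T(u_1)\cup\dots\cup T(u_r)\cup E,$$
where $u_1,\dots,u_r$ are hints and $|E|\le k/P$. Their sizes are at most $8K+rKP^3+k/P\le P^8\sqrt{kN}$. Their number and the running time are as claimed. The algorithm has used only $A$, $k$, $P$, $\mu$ and $U$.

\head{Step 3: the choice of configuration.} Among the finitely many configurations anchored at $U$, choose one that maximizes
\begin{equation}\label{eqn:penalty}
Q-\frac1P\,\bigl|\{a\ge1:\ J_a\cap W=\emptyset\}\bigr| .
\end{equation}
Its value is at least $Q_0-k/P$. Let $x$ be its vector. Round each $x_i$ independently to one of the two neighboring multiples of $P$, with probabilities that preserve its mean. Call the result $u$. We claim that for each $a\ge1$ with $J_a\cap W=\emptyset$,
\begin{equation}\label{eqn:detect}
\Pr\left[\,u\text{ is a hint and }J_a\cap T(u)\ne\emptyset\,\right]\ge1/32 .
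\end{equation}
This claim implies the lemma. After $r$ independent roundings, the expected number of such indices $a$ for which the event never occurs is at most $k(31/32)^r\le k/P$. Fix an outcome that meets this bound, replace any rounding that is not a hint by the zero vector, and put one vertex of each missed piece into $E$.

\head{Step 4: the rounding error.} Let $\xi=u-x$ and $f=C\xi$. The $\xi_i$ are independent, with $\E\xi_i=0$, $|\xi_i|\le P$ and $\E\xi_i^2\le P|x_i|$. Since the columns of $C$ have norm at most one,
$$\E\|u\|_1=\|x\|_1\le2k,\qquad \E\|f\|_2^2\le\sum_i\E\xi_i^2\le2kP .$$
Consider $X=y_a^Tf=\sum_i(Cy_a)_i\xi_i$, and let $s^2=\E X^2$. Each summand is bounded by $\gamma P^2=P^{-2}$. The variance need not be small, but we only need a one-sided estimate.

If $s\le1/(16P)$, then Chebyshev's inequality gives $\Pr[X\ge-1/(8P)]\ge3/4$. Otherwise each summand is bounded by $s$, so $\E X^4\le4s^4$. H\"older's inequality then gives $\E|X|\ge s^3/\sqrt{\E X^4}\ge s/2$. Since $\E X=0$, we get
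$$s/4\le\E\max\{X,0\}\le s\sqrt{\Pr[X>0]},$$
and so $\Pr[X>0]\ge1/16$. In both cases, two applications of Markov's inequality show that with probability at least $1/16-2/64=1/32$,
\begin{equation}\label{eqn:good}
\|u\|_1\le128k,\qquad\|f\|_2^2\le128kP,\qquad y_a^Tf\ge-\frac1{8P}.
\end{equation}

\head{Step 5: the exchange.} Suppose that eqn.~(\ref{eqn:good}) holds but $J_a\cap T(u)=\emptyset$. The piece $(J_a,y_a)$ was a candidate for the list of hint $u$ and type $\theta_a$, and it is disjoint from every piece in that list. So the scan stopped before reaching it. The list is therefore full, and each of its pieces $(J,y)$ has $\sigma_u(y)\ge\sigma_u(y_a)$.

At least $K_0$ of these disjoint pieces meet $W$. At most $k(P^8+1)$ of them contain a vertex that belongs to, or is adjacent to, $J_0\cup\dots\cup J_m$. If $y^Tf>1/(8P)$, then $\|f_J\|_2>1/(8P^2)$, and this happens for at most $64P^4\cdot128kP$ of them. Since $K_0>k(P^8+1)+8192kP^5$, some piece $(J,y)$ of the list meets $W$ and has neither defect.

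Replace $(J_a,y_a)$ by $(J,y)$. The result is a configuration, because the new piece is disjoint from the others and contributes nothing to eqn.~(\ref{eqn:config}). It is anchored at $U$. By eqn.~(\ref{eqn:small}), the change in its value is
\begin{eqnarray*}
\sigma_x(y)-\sigma_x(y_a)+(y-y_a)^TC(y-y_a)
&\ge&\sigma_u(y)-\sigma_u(y_a)-2y^Tf+2y_a^Tf-4\gamma P^2\\
&\ge&-\frac1{2P}-\frac4{P^2}\ >\ -\frac1P .
\end{eqnarray*}
The penalty in eqn.~(\ref{eqn:penalty}) has decreased by $1/P$. This contradicts maximality and proves eqn.~(\ref{eqn:detect}).
\end{proof}

We can now complete the proof of Lemma~\ref{lem:anchor}. Start with $U=\{1,\dots,n\}$ and apply Lemma~\ref{lem:round} repeatedly, branching over its outputs, until $|U|\le kP^{20}$. While $|U|/k>P^{20}$, each application gives $|U'|/k\le(|U|/k)^{9/10}$. Every branch therefore ends after at most $10\ln P$ applications. At the end of each branch, add a set of at most $2k/P$ coordinates to $U$ in all possible ways. For each $\mu$ this produces $\exp(O(kP^{-1/10}\log^2P))$ sets of size at most $kP^{21}$. The stated bounds on their number and on the running time follow.

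One of the final sets $U$ contains $E_0$ and anchors a configuration of value at least
$$\eta k/2-10k\ln P/P\ge3\eta k/8.$$
Its vector has $q(x)\ge\eta k/4>0$, so $S=J_0\cup\dots\cup J_m$ satisfies the first claim. Within its own part, every vertex of $S$ is at distance at most $2\rho\le P^{7/10}$ from $U$. This is the second claim. \hspace*{\fill}$\diamond$

\subsection{Proving eqn.~(\ref{eqn:main})}\label{sxn:final}

Let $c_0$ be a large absolute constant. Let $\Gamma_0$ be the graph of Lemma~\ref{lem:first} with $\eta=\epsilon/2$. Its degrees are at most $(16k/\epsilon)^2$.

If $k<(c_0/\epsilon)^{40}$, list all connected sets of at most $k$ vertices in $\Gamma_0$ and return the best top eigenvector. By Lemmas~\ref{lem:count} and~\ref{lem:first}, this satisfies eqn.~(\ref{eqn:main}) and takes time $(k/\epsilon)^{O(k)}\poly(n)$. In this range of $k$, both guarantees of Theorem~\ref{thm:main} follow.

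Otherwise, define $P_1=\lceil k^{7/10}\rceil$ and $P_{j+1}=\lceil P_j^{9/10}\rceil$. Let $\ell$ be the first index with $P_\ell\le(c_0/\epsilon)^{25}$. Then $2\le\ell=O(\log\log k)$ and $P_\ell\ge(c_0/\epsilon)^{22}\ge P_0$. The terms $P_j^{-1/20}$ at least double at each step, so
\begin{equation}\label{eqn:series}
\sum_{j=1}^\ell P_j^{-1/10}\le\sum_{j=1}^\ell P_j^{-1/20}\le2P_\ell^{-1/20}\le\epsilon/4 .
\end{equation}
The algorithm explores all branches of the following procedure.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Repeated confinement}
\begin{enumerate}
\item Choose a vertex. Let $V_1$ be the ball around it in $\Gamma_0$ whose radius is the diameter bound of Lemma~\ref{lem:first}.
\item For $j=1,\dots,\ell$: apply Lemma~\ref{lem:anchor} to $A_{V_j}$ with $P=P_j$, and call its graph $\Gamma_j$. Choose one of the listed sets $U_j$. Let $V_{j+1}$ consist of the vertices within distance $P_j^{7/10}$ of $U_j$ in $\Gamma_j$.
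\item Choose a non-empty set $S$ with $|S|\le k$ such that every component of $\Gamma_\ell[S]$ meets $U_\ell$. Compute a top eigenvector of $A_S$.
\end{enumerate}
Return the best vector found over all branches.
\end{minipage}}
\end{center}

We first check the size hypothesis of Lemma~\ref{lem:anchor}. Since $1/\epsilon\le k^{1/40}$,
$$\ln|V_1|=O(\epsilon^{-1}\sqrt k\log^2k)\le k^{63/100}\le P_1^{9/10}.$$
For the later sets,
$$|V_{j+1}|\le kP_j^{21}\,(P_j^8+1)^{P_j^{7/10}}\le k\exp(P_j^{8/10})\le k\exp(P_{j+1}^{9/10}).$$

Next we bound the error. By Lemma~\ref{lem:first}, some choice of $V_1$ has $\Z_k(A_{V_1})\ge\Z_k(A)-\epsilon/2$. By Lemma~\ref{lem:anchor}, some choice of $U_j$ has $\Z_k(A_{V_{j+1}})\ge\Z_k(A_{V_j})-P_j^{-1/10}$. For $j=\ell$, the set $S$ provided by that lemma is one of the choices in step~3. By eqn.~(\ref{eqn:series}), the total loss is at most $3\epsilon/4$.

Finally we bound the time. By eqn.~(\ref{eqn:series}), the first two steps create at most $nk^\ell\exp(\epsilon k/4)$ branches, and take total time
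\begin{equation}\label{eqn:time}
\exp\left(\epsilon k/4+O(k^{7/10}\log k)\right)\poly(n).
\end{equation}
By Lemma~\ref{lem:count}, step~3 has at most $(e(P_\ell^8+P_\ell^{21}))^k=(1/\epsilon)^{O(k)}$ choices on each branch. This proves the first guarantee. For the second, replace step~3 by the computation of a top eigenvector of $A_{V_{\ell+1}}$. This vector has at most $k\exp(P_\ell^{8/10})$ non-zeros, and the running time is given by eqn.~(\ref{eqn:time}). This concludes the proof of Theorem~\ref{thm:main}.

\subsection{Proving Corollary~\ref{cor:rel}}

Let $A\ne0$ be PSD, with largest diagonal entry $a$. Then $a\le\Z_k(A)\le ka$. By trying $O(\log(2k))$ values and keeping the best output, we may assume that we know a number $\zeta$ with $\Z_k(A)\le\zeta\le2\Z_k(A)$. Obtain $A'$ by zeroing the entries of $A$ of magnitude at most $\epsilon\zeta/(8k)$. This changes the value of each $k$-sparse unit vector by at most $\epsilon\zeta/8$.

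Suppose that some row $i$ of $A'$ has norm more than $\zeta$. Then at most $\lceil64k^2/\epsilon^2\rceil$ of its entries already have norm at least $\zeta$. Let $S$ consist of their positions together with $i$. Since $A$ is PSD, $\lambda(S)=\|A_S\|_2\ge\zeta\ge\Z_k(A)$, and we return a top eigenvector of $A_S$.

Otherwise, apply Theorem~\ref{thm:main} with error $\epsilon/4$ to the possibly indefinite matrix $A'/\zeta$. The total loss is at most $\epsilon\zeta/4+2\epsilon\zeta/8\le\epsilon\Z_k(A)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sxn:lower}

\subsection{Preliminaries}

Gap-ETH concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that $2^{\Omega(N)}$ time is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses. The linear size reductions of~\cite{PY} transfer this to bounded degree Max-Cut. That is, there are constants $d,g_0,c_1>0$ for which no randomized algorithm with running time $O(2^{c_1N})$ solves the following problem. Given a graph with $N$ vertices and degrees at most $d$, and a number $\tau\ge0$, decide whether the maximum cut is at least $\tau+g_0N$ (\textsc{yes}) or at most $\tau$ (\textsc{no}).

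\begin{lemma}\label{lem:base}
Fix an integer $b\ge1$. For $N\ge b$, let $k=\lceil N/b\rceil$, $n=2^bk$ and $g=g_0/(4^{b+1}d)$. In polynomial time we can construct an $n\times n$ matrix $0\preceq M\preceq I$ and a number $\alpha\ge0$ such that $\max_{|S|=k}\one_S^TM\one_S/k$ is at least $\alpha+g$ in the \textsc{yes} case and at most $\alpha$ in the \textsc{no} case.
\end{lemma}

\begin{proof}
Add isolated vertices if necessary and split the graph into $k$ blocks of $b$ vertices. Create one coordinate for each two-coloring of each block. Let $\Lambda=db2^b$ and define $M_0$ as follows. A diagonal entry is the number of edges that its coloring cuts inside its block. The entry for colorings of two different blocks is half the number of edges that they cut between those blocks. The entry for two distinct colorings of the same block is $-\Lambda$.

The non-negative entries of each row sum to at most $\Lambda$. If a set $S$ of size $k$ contains two colorings of one block, then replacing one of them by a coloring of an unused block does not decrease $\one_S^TM_0\one_S$. If $S$ contains one coloring of each block, then $\one_S^TM_0\one_S$ is the size of the corresponding cut. Hence $\max_{|S|=k}\one_S^TM_0\one_S$ is the maximum cut.

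The absolute row sums of $M_0$ are at most $R=db4^b$. Take $M=(I+M_0/R)/2$ and $\alpha=1/2+\tau/(2Rk)$. The gap is $g_0N/(2Rk)\ge g$, because $k\le2N/b$.
\end{proof}

We may assume that $\alpha+g\le1$, since otherwise the answer is \textsc{no}.

\subsection{The dependence on $\epsilon$}

Let $B=4/g$ and consider the PSD matrix $A=\frac12(M+B\one\one^T/k)$. Its rows have norm at most $\frac12(1+B\sqrt n/k)$, which is at most one for large $k$. In the \textsc{yes} case, $2\Z_k(A)\ge B+\alpha+g$.

In the \textsc{no} case, let $x$ be a unit vector supported in a set $S$ of size $k$, with its sign chosen so that $\one^Tx\ge0$. Put $\delta=\|x-\one_S/\sqrt k\|_2$. Then $\one^Tx/\sqrt k=1-\delta^2/2\in[0,1]$, and so
$$2x^TAx\le\alpha+2\delta+B(1-\delta^2/2)\le B+\alpha+2/B=B+\alpha+g/2 .$$
An algorithm with error $\epsilon<g/4$ therefore distinguishes the two cases.

Given a sufficiently small $\epsilon$, take the largest $b$ for which $\epsilon<g/4$. Then $\log_2(1/\epsilon)\le3b$, and $(1/\epsilon)^{ck}\le2^{6cN}$. Any $c<c_1/6$ proves the first claim of Theorem~\ref{thm:lower}.

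\subsection{The dependence on the row norm}

We use a Gaussian matrix to encode $M$ in a matrix all of whose entries are tiny, while only doubling the sparsity. We first fix $b$, then a small $\delta>0$, then a large integer $L$, and finally let $k$ grow. Let $\Xi$ be an $Lk\times n$ matrix of independent standard Gaussians, and set
$$Y=\frac{\Xi M^{1/2}}{\sqrt{2k\ln L}},\qquad \nu(S)=\sqrt{\one_S^TM\one_S/k}.$$
Let $S^*$ maximize $\nu$ over sets of size $k$.

\begin{lemma}\label{lem:gauss}
If $L$ is large enough in terms of $b$ and $\delta$, then with probability tending to one:
\begin{enumerate}
\item $\one_T^TY\one_S/k\le(1+\delta)\nu(S)$ whenever $|S|=|T|=k$.
\item $\one_T^TY\one_{S^*}/k\ge(1-\delta)\nu(S^*)$ for some $T$ with $|T|=k$.
\item Every submatrix formed by at most $3k$ rows of $Y$ has spectral norm at most $3$.
\item Every entry of $Y$ has magnitude at most $\ln k/\sqrt k$.
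\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\one_T^T\Xi M^{1/2}\one_S/k$ is a centered Gaussian with variance $\nu(S)^2$. There are at most $(e^22^bL)^k$ pairs $(S,T)$. With probability at least $1-e^{-k}$, each of these variables is at most $\nu(S)\sqrt{2k(\ln L+b+3)}$. This gives the first claim.

The $Lk$ entries of $\Xi M^{1/2}\one_{S^*}/\sqrt k$ are independent centered Gaussians with variance $\nu(S^*)^2$. For large $L$, each is at least $(1-\delta)\nu(S^*)\sqrt{2\ln L}$ with probability at least $2/L$. With probability tending to one, at least $k$ of them are this large. This gives the second claim.

A standard Gaussian $3k\times n$ matrix has norm more than $\sqrt{3k}+\sqrt n+t$ with probability at most $e^{-t^2/2}$~\cite{DS}. Take $t=\sqrt{8k\ln L}$ and a union bound over at most $(eL)^{3k}$ sets of rows. Each submatrix of $Y$ then has norm at most $2+(\sqrt3+2^{b/2})/\sqrt{2\ln L}\le3$.

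The last claim is a union bound over $O(k^2)$ Gaussians of variance at most $1/k$.
\end{proof}

Let $B=3/\delta^2$. Define a symmetric matrix $A'$ on vectors $z=(x,y)\in\R^n\times\R^{Lk}$ by
$$z^TA'z=2y^TYx+B\phi(z),\qquad\phi(z)=\frac{2(\one^Tx)(\one^Ty)}{k}=\frac{(\one^Tz)^2-(\one^Tx-\one^Ty)^2}{2k}.$$
Call $z$ \emph{balanced} if $z=(\one_S,\one_T)/\sqrt{2k}$ with $|S|=|T|=k$. Balanced vectors have $\phi(z)=1$. So in the \textsc{yes} case,
$$\Z_{2k}(A')\ge B+(1-\delta)\sqrt{\alpha+g}.$$

In the \textsc{no} case, let $z$ be a $2k$-sparse unit vector, with its sign chosen so that $\one^Tz\ge0$. Then $\phi(z)\le1$ and $|2y^TYx|\le3$. If $\phi(z)\le1-\delta^2$, then $z^TA'z\le B$. Otherwise,
$$(\one^Tz)^2\ge2k(1-\delta^2)\qquad\text{and}\qquad|\one^Tx-\one^Ty|\le\delta\sqrt{2k}.$$
Extend the supports of $x$ and $y$ to sets $S$ and $T$ with $|S|+|T|=2k$, and put $z_0=(\one_S,\one_T)/\sqrt{2k}$. The first inequality gives $\|z-z_0\|_2\le\sqrt2\,\delta$. Taking inner products with the unit vector $(\one_S,-\one_T)/\sqrt{2k}$ and using the second inequality gives $\bigl||S|-k\bigr|\le3\delta k$. Moving at most $3\delta k$ non-zeros of $z_0$ from one side to the other produces a balanced vector. Its distance from $z$ is at most $\sqrt2\,\delta+\sqrt{3\delta}\le4\sqrt\delta$. The first and third claims of Lemma~\ref{lem:gauss} now give
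$$\Z_{2k}(A')\le B+(1+\delta)\sqrt\alpha+24\sqrt\delta .$$

Since $\sqrt{\alpha+g}-\sqrt\alpha\ge g/2$, the two bounds differ by at least $g/4$ once $\delta$ is small in terms of $g$. For $A=8A'/g$ they differ by at least $2$. Each row of $A$ has $O(k)$ entries of magnitude $O(\ln k/\sqrt k)$, with constants depending only on $b,\delta,L$. Its $\ell_p$ norm is thus $O(k^{1/p-1/2}\ln k)$, which tends to zero when $p>2$. Rounding the entries to $O(\log k)$ bits changes these estimates by $o(1)$.

Suppose that some algorithm achieves additive error $1$ in time $2^{c'k}\poly(n)$. Applied to $A$ with sparsity $2k$, it solves the Max-Cut problem in time $2^{4c'N/b}\poly(N)$. Choosing $b>4c'/c_1$ contradicts Gap-ETH. This concludes the proof of Theorem~\ref{thm:lower}.

\section{Open problems}

Our hard instances for $p>2$ are indefinite, and we do not know whether $p=2$ is also the threshold within the class of PSD matrices. Our lower bounds concern outputs with $k$ non-zeros. Theorem~\ref{thm:main} shows that a constant factor more non-zeros makes the exponential rate arbitrarily small, but our factor is exponential in $\poly(1/\epsilon)$. It would be interesting to reach time $2^{\epsilon k}\poly(n)$ with $k\cdot\poly(1/\epsilon)$ non-zeros. Finally, we do not know whether the guarantee of Corollary~\ref{cor:rel}, with any fixed polynomial in $k$ as the sparsity, can be achieved in polynomial time for all PSD matrices.

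\end{document}
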